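# Signal-Dependent Time-Frequency Representations: Conditional Lower Bounds for Optimal Kernel Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal kernel of Baraniuk and Jones is computed from $L$ signal samples in $O(L^2\log L)$ operations, by forming the ambiguity function and solving a linear program on a tree. Both the input and the kernel volume have size $O(L)$, so a much faster method is conceivable. We limit this possibility for every volume $aL$ with fixed $a>1$, assuming the randomized Weak SETH for satisfiability with clauses of unrestricted width. For integer samples of $O(\log L)$ bits, neither the optimal value to within 1 nor a certain single bit about the kernel's support can be found in time $O(L^{2-\varepsilon})$ on any radial tree with $L^{1+o(1)}$ leaves. This includes every radial tree whose branches all reach the edge of the grid. With any number of leaves, the exponent is at least $3/2$ for radial trees that follow true rays to within a polylogarithmic distance. If samples are short sums of floating-point numbers, the support problem has exponent at least 2 on every radial tree. Unconditionally, every radial tree admits a signal whose optimal kernels all have $L^2/\operatorname{polylog}L$ values strictly between 0 and 1.

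## I. INTRODUCTION

A bilinear time-frequency distribution is the two-dimensional Fourier transform of a kernel multiplied by the ambiguity function (AF) of the signal. Baraniuk and Jones [1], [2] adapt the kernel to the signal by letting it collect as much AF energy as a volume limit and a radial monotonicity constraint allow.

Let $s(0),\dots,s(L-1)$ be the signal, extended by zeros, and write $e(x)=\exp(2\pi ix)$. On the grid $-L/2\le m,n<L/2$, put

$$A(m,n)=\sum_t s(t+\kappa n)\,\overline{s(t)}\,e(mt/L),\qquad B=|A|^2. \tag{1}$$

The choice $\kappa=1$ gives the unit-lag AF. The choice $\kappa=2$ gives, up to a phase, the symmetrical AF built from $s(t+n)\overline{s(t-n)}$. Our results hold for both. Let $\mathcal T$ be a spanning tree of the grid, rooted at the origin, with parent map $p$. The squared magnitude $\Psi$ of the optimal kernel, which we simply call the kernel, solves the following problem.

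**Linear Program 1 (LP1)**

$$\max_\Psi\ f(\Psi)=\sum_w B(w)\Psi(w) \tag{2}$$

subject to

$$\Psi(0,0)=1,\qquad 0\le\Psi(w)\le\Psi(p(w)),\qquad \sum_w\Psi(w)\le\gamma. \tag{3}$$

A fixed volume parameter $\alpha$ in [1] corresponds to $\gamma=aL$ with $a=\alpha/\kappa$.

The condensing sort and select algorithm (CSSA) of [1] solves LP1 in $O(L^2\log L)$ operations. For an arbitrary array $B$, this is nearly optimal because the array must be read. That argument fails for LP1, where $B$ is determined by only $L$ numbers. Nor is an $L\times L$ array always needed to answer a question about an AF: for specially designed waveforms, delay-Doppler estimation takes almost linear time [3].

The earlier complexity results that we know for this kind of tree optimization take the node weights as input. Carlson and Eppstein [4] find a maximum-mean subtree in linear time and show that listing all parametric optima is as hard as sorting. The version with $\Psi\in\{0,1\}$ is solved by dynamic programming [5] and is equivalent in difficulty to $(\min,+)$ convolution [6], [7]. On the Fourier side, Plaisted [8] encoded satisfiability in sparse polynomials on the unit circle, and Bringmann et al. [9] proved a conditional quadratic bound for multipoint evaluation of sparse polynomials. We know of no superlinear lower bound for LP1 with the signal as input.

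The goal of this paper is such a bound, with the exponent attained in [1]. There are two obstacles. First, $B$ must be the squared auto-ambiguity function of one signal, whose auto-terms tend to consume all of the available volume. Second, the kernel can reach a distant sample only by including the entire branch that leads to it. Fluctuations along that branch can hide the sample completely.

This paper is organized as follows. Section II states the assumptions and results. Section III constructs signals whose ambiguity surface is a plateau carrying a prescribed small pattern. Section IV places a Boolean formula in such a pattern. Section V overcomes the second obstacle in the simple case of floating-point samples, and Section VI does so for integer samples by using the shape of the tree. Section VII discusses what remains open.

## II. PROBLEM FORMULATION

### A. Preliminaries

Throughout, $L$ is a sufficiently large power of two, $a>1$ is a fixed rational number, $\gamma=aL$, and $n_0=\lceil a\rceil$. *Column* $n$ is the set of nodes with lag $n$. We read $m$ modulo $L$ in the identity $B(-m,-n)=B(m,n)$. The symbol $\Lambda\ge1$ denotes a fixed power of $\log L$. A tree means a family of trees, one for each $L$, constructible in time polynomial in $L$.

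*Definition 1:* A tree is *outward* if

1. passing from a node to its parent lowers $|n|$ by 0 or 1;
2. for $1\le n<L/2$, it lowers $|n|$ by 1 for at least $n/\Lambda$ nodes of column $n$.

*Definition 2:* A tree is *radial of order $c$*, where $0<c\le1$ is fixed, if

1. passing from a node to its parent is a step to one of its eight neighbors, increases neither $|m|$ nor $|n|$, and lowers $\max(|m|,|n|)$ by 1;
2. $p(-w)=-p(w)$ whenever $w\ne0$ and $-w$ both lie in the grid;
3. whenever $|m|\le n$ and $(m',n')$ is an ancestor of $(m,n)$ with $n'\ge1$,

$$\left|\frac mn-\frac{m'}{n'}\right|\le\Lambda\,(n')^{-c}. \tag{4}$$

Radial trees are outward. Condition (4) holds with $c=1$ if each branch stays within polylogarithmic distance of the corresponding straight segment. For example, the consistent digital rays of [10], sheared into an octant and reflected, give a radial tree of order 1 with $O(L)$ leaves. Constant distance can be achieved by allowing $\Theta(L^2)$ leaves [11].

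The CSSA accepts any tree, and our theorems cover every tree in these classes. We have not checked the particular construction drawn in [1, Fig. 1] against the definitions.

### B. Tasks and Hypothesis

We consider two tasks with very short outputs.

- **VALUE:** Find the optimal value $f^*$ of LP1 to within 1.
- **SUPPORT:** Decide whether the optimal kernel vanishes on all columns with $|n|>n_0$, given that all optimal kernels agree on this question.

The $2L$ values of an optimal kernel on columns $\pm(n_0+1)$ suffice to solve SUPPORT. Algorithms run on a word RAM and may be randomized with bounded error. They may also preprocess the tree deterministically, in any polynomial time, before receiving the signal.

*Hypothesis (randomized Weak SETH):* There is no $\eta>0$ for which a bounded-error algorithm decides satisfiability of every CNF formula $F$ on $\nu$ variables in time $2^{(1-\eta)\nu}|F|^{O(1)}$.

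Clause width is unrestricted here. The bounded-width hypotheses ETH and SETH have recently been reported refuted [12], whereas Weak SETH is listed in [13] among the hypotheses that those algorithms are not known to rule out. We assume its randomized form.

### C. Results

An *integer signal* has Gaussian-integer samples of modulus at most $L^{145}$. We have not tried to reduce this constant.

*Theorem 1:* Assume the Hypothesis, let $\mathcal T$ be radial of order $c$, and let $\varepsilon>0$. Then neither VALUE nor SUPPORT can be solved for integer signals in time $O(L^{\xi-\varepsilon})$, where

1. $\xi=2$ if $\mathcal T$ has at most $L^{1+o(1)}$ leaves;
2. $\xi=2$ if, for every $\sqrt L\le N<L/2$, the wedge $\{|m|\le n/2,\ n\le N\}$ contains at least $N^2/L^{o(1)}$ leaves;
3. $\xi=2-1/(1+c)$ with no assumption on the leaves.

In the first two cases the exponent for VALUE is tight. It suffices to compute $B$ to within $1/(2\gamma)$ by FFTs and then run the CSSA, all with $O(\log L)$-bit numbers.

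In a *floating-point signal*, the real and imaginary parts of each sample are given as sums of at most three numbers $u2^v$, where $u$ and $v$ are $O(\log L)$-bit integers.

*Theorem 2:* Assume the Hypothesis, let $\mathcal T$ be outward, and let $\varepsilon>0$. Then SUPPORT cannot be solved for floating-point signals in time $O(L^{2-\varepsilon})$.

It is shown in [1] that an optimal kernel can be chosen to equal 1 or 0 outside a single connected group of nodes. Our last result, which is unconditional, shows that this group can be enormous.

*Theorem 3:* Let $\mathcal T$ be radial of order $c$. There is an integer signal for which every optimal kernel has $\Omega(L^2/\Lambda^{1/c})$ values strictly between 0 and 1.

## III. SIGNALS WITH A PRESCRIBED AMBIGUITY SURFACE

In this section $\mathcal T$ is any outward tree.

### A. Patterns

For $N>n_0$, let

$$\mathcal C=\{1\le|n|\le n_0\},\qquad \mathcal D=\{n_0<|n|\le N\}.$$

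*Definition 3:* A *pattern of width $N$* is a function $E$ on $\mathcal D$ with $E(-m,-n)=E(m,n)$ and

$$E(m,n)=u_0(n)+\operatorname{Re}\sum_{j=1}^K u_j(n)\,e(mt_j/L),\qquad n_0<n\le N. \tag{5}$$

Here $K\ge1$, the coefficient $u_0(n)$ is real, and the $t_j$ are odd integers with

$$t_1>L/2,\qquad t_j+4N<t_{j+1}\ \ (j<K),\qquad t_K+4N<L. \tag{6}$$

In particular, $NK<L/8$. A set $\mathcal S\subseteq\mathcal D$ is *admissible* if the parent of each of its nodes lies in $\mathcal S$ or has $|n|\le n_0$. Write $E(\mathcal S)=\sum_{w\in\mathcal S}E(w)$. A pattern is *quiet* if $E(\mathcal S)\le0$ for all admissible sets, and *loud* if $E(\mathcal S)\ge1$ for at least one.

### B. The Signal of a Pattern

For $n_0<n\le N$, choose an integer $u_0'(n)$ within 1 of $L^4u_0(n)-L$, and Gaussian integers $u_j'(n)$ within 1 of $L^4u_j(n)$ for $j\ge1$. For $1\le n\le n_0$, set all $u_j'(n)=0$. Let $U\ge1$ be a power of two with $\sum_{j\ge0}|u_j'(n)|\le U$ for all $n$, and put $Z=L^5U^2$.

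The *signal of $E$* is defined, for $1\le n\le N$ and $1\le j\le K$, by

$$\begin{aligned}s(0)&=Z^5, & s(\kappa n)&=Z^2+u_0'(n),\\ s(t_j)&=Z^3, & s(t_j+\kappa n)&=Z^2u_j'(n),\end{aligned} \tag{7}$$

with all other samples zero. Define $b$ by $B=Z^{14}+2Z^{12}b$.

*Lemma 1:* The signal of $E$ satisfies

$$\begin{aligned} &b\ge0 &&\text{on column }0,\\ &|b|\le L^{-3} &&\text{on }\mathcal C,\\ &L^4E-2L\le b\le L^4E-L/2 &&\text{on }\mathcal D,\\ &b\le-L/2 &&\text{for }|n|>N.\end{aligned} \tag{8}$$

*Proof:* The signal occupies the slots $[0,\kappa N]$ and $[t_j,t_j+\kappa N]$. By (6), different slots are more than $\kappa N$ apart. A sample that is not the first of its slot has modulus at most $2UZ^2\le Z^3$.

On column 0 we have $|A|\ge Z^{10}-LZ^6\ge Z^7$, so $b\ge0$.

For $1\le n\le N$, both factors of a nonzero term of (1) lie in one slot. The terms with $t\in\{0,t_1,\dots,t_K\}$ sum to $Z^7+Z^5Y$, where

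$$Y=u_0'(n)+\sum_{j\ge1} u_j'(n)e(mt_j/L),\qquad |Y|\le U.$$

The other terms have total modulus at most $4LU^2Z^4=4L^{-4}Z^5$. Hence $A=Z^7+Z^5(Y+R)$ with $|R|\le4L^{-4}$, and

$$|b-\operatorname{Re}Y|\le|R|+\frac{|Y+R|^2}{2Z^2}\le L^{-3}.$$

For $n\le n_0$ we have $Y=0$. For $n>n_0$, the number $\operatorname{Re}Y$ is within $K+1\le L/4$ of $L^4E-L$.

For $N<n\le L/2$, we have $s(\kappa n)=0$. Indeed, if $\kappa=1$, this time lies between the first two slots. If $\kappa=2$, it is even, and every nonzero sample after the first slot has an odd time. Thus $s(0)$ does not contribute, and $|A|\le LZ^6\le Z^7/2$. This gives $b\le-3Z^2/8$.

Negative lags follow by symmetry. □

### C. The Response of the Optimal Kernel

By Parseval's identity, column 0 has total energy $L\sum_t|s(t)|^4$. Define

$$f_0=L\sum_t|s(t)|^4+(\gamma-L)Z^{14}=\gamma Z^{14}+2Z^{12}\sum_m b(m,0).$$

*Lemma 2:* Consider LP1 for the signal of $E$.

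1. If $E$ is quiet, then $f^*\le f_0+Z^{12}$, and every optimal kernel vanishes for $|n|>n_0$.
2. If $E$ is loud, then $f^*\ge f_0+L^2Z^{12}$, and every optimal kernel is positive on some admissible set $\mathcal S$ with $E(\mathcal S)>0$.

*Proof:* Let $\Psi$ be feasible, and let $V$ be its volume on $|n|>n_0$. Its level sets $\mathcal S_x=\{w\in\mathcal D:\Psi(w)>x\}$, for $0\le x<1$, are admissible. Suppose that all of them have $E(\mathcal S_x)\le0$. Then $\sum_{\mathcal D}E\Psi=\int_0^1E(\mathcal S_x)\,dx\le0$, and (8) gives

$$\sum_{|n|>n_0}b\Psi\le-\frac{VL}2,\qquad f(\Psi)\le f_0+2Z^{12}\gamma L^{-3}\le f_0+Z^{12}. \tag{9}$$

If $E$ is quiet, (9) applies to every feasible kernel. Suppose that $V>0$. Replace $\Psi$ by zero for $|n|>n_0$ and by $\Psi+\theta(1-\Psi)$ for $|n|\le n_0$. The latter region has more than $\gamma$ nodes, so some $\theta\in[0,1]$ preserves the volume. The new kernel is feasible, and $\sum b\Psi$ rises by at least $VL/2-VL^{-3}>0$. This proves the first part.

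If $E$ is loud, take an admissible $\mathcal S$ with $E(\mathcal S)\ge1$. Give the kernel the value 1 on column 0, the value

$$\psi=\frac{\gamma-L}{|\mathcal C\cup\mathcal S|}\in[L^{-2},1]$$

on $\mathcal C\cup\mathcal S$, and the value 0 elsewhere. It is feasible. By (8), $b(\mathcal C\cup\mathcal S)\ge L^4-2L^3-1\ge L^4/2$, so its objective is at least $f_0+L^2Z^{12}$. An optimal kernel therefore violates (9), and one of its level sets must have a positive sum. □

Thus SUPPORT distinguishes quiet patterns from loud ones. For integer signals VALUE does too, since $f_0$ is computable in linear time.

## IV. FROM FORMULAS TO PATTERNS

A *test pattern* is a pattern $X$ with Gaussian-integer coefficients whose moduli sum to at most $L^2$ in each column. In particular, $|X|\le L^2$. The next lemma makes many nodes of a chosen set each test a random truth assignment. Its proof is in Appendix I.

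*Lemma 3:* For each rational $\sigma\in(0,1/8)$ there is an integer $C_\sigma\ge1$ with the following property. Let $F$ have $\nu\le2^r$ variables and at most $2^r$ clauses, each of width at most $r$. Put

$$J=2^{C_\sigma r},\qquad N=\frac L{32J},$$

and suppose that $J\le L^{1/5}$ and $2\log_2L\le\nu=O(\log L)$. Let $\mathcal W$ be a set of nodes with $n_0<n\le N$. After $O(L^3)$ preparation, one can draw, in time $L^{1+o(1)}$, a random test pattern $X$ of width $N$ such that

1. if $F$ is unsatisfiable, then $X\le0$ everywhere;
2. if $F$ is satisfiable, then $X(w)\ge2$ for some $w\in\mathcal W$ with probability at least

$$2^{-16}J^{-3}\,|\mathcal W|\,(1/2-2\sigma)^\nu. \tag{10}$$

One positive value does not make $X$ loud, because negative values along the branch may outweigh it. We need a transformation that removes their effect.

*Definition 4:* A *detector* of width $N$ consists of a set $\mathcal W$ of nodes with $n_0<n\le N$ and a rule that converts any test pattern $X$ of width $N$ into a pattern $E$, such that

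1. $E$ is quiet if $X\le0$ everywhere;
2. $E$ is loud if $X(w)\ge2$ for some $w\in\mathcal W$;
3. after polynomial-time preparation depending only on $\mathcal T$ and $N$, which also finds $\mathcal W$, the signal of $E$ can be produced from $X$ in time $L^{1+o(1)}$.

*Proposition 1:* Fix $\xi\in(1,2]$ and $\beta,C>0$. Suppose that, for every power of two $N\in[L^{1-\beta},L/64]$, there is a detector with

$$|\mathcal W|\ge L^{\xi-o(1)}(N/L)^C,$$

uniformly in $N$. Under the Hypothesis, for no $\varepsilon>0$ can an $O(L^{\xi-\varepsilon})$-time algorithm distinguish the signals of the resulting quiet patterns from those of the loud ones.

The proof is in Appendix II. It remains to construct large detectors.

## V. LOWER BOUND WITH FLOATING-POINT SAMPLES

A wide dynamic range allows each column to outweigh all earlier columns.

*Proof of Theorem 2:* Let $\mathcal W$ contain the nodes with $n_0<n\le N$ whose parents have smaller absolute lag. By Definition 1, $|\mathcal W|\ge N^2/(4\Lambda)$. Set

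$$E(m,n)=L^{4|n|}X(m,n).$$

If $X\le0$, then $E$ is quiet. Suppose that $X(w)\ge2$ at $w=(m,n)\in\mathcal W$. The node $w$ and its ancestors in $\mathcal D$ form an admissible set. There are at most $L^2$ such ancestors, each with absolute lag below $n$. The sum over the set is therefore at least

$$2L^{4n}-L^2\cdot L^{4(n-1)}\cdot L^2=L^{4n}\ge1.$$

No rounding is needed in Section III-B, and we may take $U=L^{4N+7}$. Both $U$ and $Z$ are powers of two, so (7) is a floating-point signal that can be written down in time $L^{1+o(1)}$. Lemma 2 and Proposition 1, with $\xi=C=2$ and $\beta=1/2$, complete the proof. □

These samples can also be formed by repeated squaring on a machine with unit-cost real arithmetic, the model in which the operation count of [1] applies to them. An $O(L^{2-\varepsilon})$ algorithm for LP1 on such a machine would thus give an exponential improvement for CNF satisfiability on the same machine.

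## VI. LOWER BOUND WITH INTEGER SAMPLES

From now on, $\mathcal T$ is radial of order $c$, and $N$ is a power of two with $\sqrt L\le N\le L/16$. For a node $v=(m_v,h)$ with $|m_v|<h\le N$, let $\mathcal T_v$ consist of $v$ and its descendants of lag at most $N$. A *rooted subtree* of $\mathcal T_v$ is a connected subset containing $v$.

By the first condition of Definition 2, every child of a node with $|m|<n$ lies in column $n+1$ and again satisfies this strict inequality. Thus all edges of $\mathcal T_v$ join consecutive columns.

Put $n_1=\max(n_0+1,\lceil(4\Lambda)^{1/c}\rceil)$. Let $\mathcal F$ be the union of the trees $\mathcal T_v$ with $v=(m_v,n_1)$ and $|m_v|<n_1$. This forest has fewer than $2n_1$ components. By (4), it contains every node with

$$|m|\le n/2,\qquad n_1\le n\le N. \tag{11}$$

Let $\ell$ be the number of leaves of $\mathcal F$, including its nodes in column $N$. Then $\ell\ge N$.

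### A. Selecting One Subtree

Fix $v=(m_v,h)$ with $|m_v|<h$ and $n_0<h<N$. Suppose that $E$ has been specified in the form (5) for $h<n\le N$, with $|E|\le2L^2$ there. Let $|y|\le2L^4$. A *gate at $v$ with toll $y$* completes the pattern by setting $E=0$ for $n_0<n<h$ and

$$E(m,h)=-y-L^7\left[1-\cos\frac{2\pi(m-m_v)t_1}L\right]. \tag{12}$$

*Lemma 4:* Every rooted subtree of $\mathcal T_v$ extends to an admissible set with the same sum. Conversely, an admissible set with a positive sum contains $\mathcal R$ or $-\mathcal R$ for some rooted subtree $\mathcal R$ of $\mathcal T_v$ with $E(\mathcal R)>0$.

*Proof:* For the first statement, add the ancestors of $v$ in $\mathcal D$, on which $E=0$.

Since $t_1$ is odd, the bracket in (12) is at least $8/L^2$ unless $m=m_v$. Thus a node of columns $\pm h$ other than $\pm v$ has $E\le2L^4-8L^5$. All positive values of $E$ together sum to at most $6L^4$, so a set with a positive sum contains no such node.

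If the set is also admissible, its part with $|n|\ge h$ is $\mathcal R_1\cup(-\mathcal R_2)$, where each $\mathcal R_i$ is empty or a rooted subtree of $\mathcal T_v$. Here we have used the symmetry of $\mathcal T$. The sum over the set is $E(\mathcal R_1)+E(\mathcal R_2)$, so one of these terms is positive. □

For every pattern in this section we may take $U=L^{12}$. Then $Z=L^{29}$, and (7) is an integer signal.

*Proof of Theorem 3:* Take $N=L/16$, $K=1$, and $t_1=L/2+1$. By (11), $\mathcal F$ has at least $N^2/4$ nodes, so one component $\mathcal T_v$ has at least $N^2/(8n_1)$. Set $E=1$ for $n_1<n\le N$, and place a gate at $v$ with toll $|\mathcal T_v|-2$.

A rooted subtree $\mathcal R$ has sum $|\mathcal R|-|\mathcal T_v|+1$. This equals 1 for $\mathcal R=\mathcal T_v$ and is nonpositive otherwise. By Lemmas 2 and 4, every optimal kernel is positive on all of $\mathcal T_v$ or all of $-\mathcal T_v$. At most $aL$ of its values can equal 1. □

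### B. Trees with Few Leaves

When leaves are scarce, neighboring branches run in parallel over long distances. A value placed on one column can then be cancelled exactly on the next.

*Lemma 5:* Let $h=\max(n_1,\lceil(96\Lambda\ell/N)^{1/c}\rceil)$. If $h\le N/4$, there is a detector producing integer signals with $|\mathcal W|\ge N^2/(32h)$.

*Proof:* Consider a node $v\in\mathcal F$ in column $h$. For $|m|\le n$, the parent of $(m,n)$ has first coordinate $m$ or $m-\operatorname{sgn}m$. This coordinate is nondecreasing in $m$. By induction, each column of $\mathcal T_v$ is an interval.

Call a column $n<N$ of $\mathcal T_v$ *rigid* if each of its nodes has exactly one child. The child map is then an increasing bijection between intervals. It is therefore a translation $(m,n)\mapsto(m+d_n,n+1)$.

Let $\mathcal T_v$ have $\ell_v$ leaves. A nonrigid column contains a leaf or a branching node, so there are at most $2\ell_v$ such columns. By (4), each column of $\mathcal T_v$ has at most $2\Lambda Nh^{-c}+1\le3\Lambda Nh^{-c}$ nodes. Summing over $v$, at most

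$$6\Lambda\ell Nh^{-c}\le N^2/16$$

nodes lie in nonrigid columns of their own subtrees.

By (11), $\mathcal F$ has at least $N^2/8$ nodes in odd columns between $N/2$ and $N$. There are fewer than $2h$ choices of $v$. For one of them, the rigid odd columns of $\mathcal T_v$ in this range contain at least $N^2/(32h)$ nodes. Let these nodes form $\mathcal W$.

For each column $n$ that meets $\mathcal W$, set

$$E(m,n)=X(m,n),\qquad E(m,n+1)=-X(m-d_n,n). \tag{13}$$

Both expressions have the form (5). Set $E=0$ on the other columns beyond $h$, and place a gate at $v$ with toll 0.

In a rooted subtree $\mathcal R$, each child of a node of $\mathcal W$ cancels its parent. Hence

$$E(\mathcal R)=\sum\{X(w):w\in\mathcal R\cap\mathcal W,\ \text{the child of }w\text{ is not in }\mathcal R\}.$$

This is nonpositive if $X\le0$. If $X(w)\ge2$ for some $w\in\mathcal W$, the path from $v$ to $w$ has sum at least 2. Lemma 4 gives the first two detector properties. For the third, the $O(NK)=O(L)$ coefficients are needed only to within $L^{-5}$, which takes polylogarithmic time each. □

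### C. Trees with Many Leaves

When leaves are plentiful, we force the kernel to accept all other nodes and leave it to decide about each leaf separately.

*Lemma 6:* There is a detector producing integer signals with $|\mathcal W|\ge\ell/(8n_1)$.

*Proof:* At least $\ell/2$ leaves of $\mathcal F$ lie beyond column $n_1$. Choose a component $\mathcal T_v$ and a parity of $n$ that together account for at least $\ell/(8n_1)$ of them. Let these leaves form $\mathcal W$.

Beyond column $n_1$, set $E=X$ on columns of the chosen parity and $E=2L^2$ on the others. Place a gate at $v$ with toll

$$y=E\big(\mathcal T_v\setminus(\mathcal W\cup\{v\})\big).$$

A rooted subtree of maximum sum contains every node outside $\mathcal W$. Otherwise, take a missing such node closest to $v$. Its parent is not a leaf, and so is present. If the missing node lies in a column with $E=2L^2$, adding it increases the sum. If not, it has a child in such a column, and adding both increases the sum by at least $L^2$.

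The nodes outside $\mathcal W$ sum to zero, by the choice of toll. Therefore

$$\max_{\mathcal R}E(\mathcal R)=\sum_{w\in\mathcal W}\max(X(w),0),$$

and Lemma 4 gives the first two detector properties.

It remains to compute $y$ without visiting the whole subtree. During preparation, tabulate to $O(\log L)$ bits the numbers

$$\tau_n(t)=\sum_{m:\,(m,n)\in\mathcal T_v\setminus\mathcal W}e(mt/L),\qquad n_1<n\le N,\quad0\le t<L.$$

In terms of the coefficients of $E$,

$$y=\sum_{n>n_1}\Big[u_0(n)\tau_n(0)+\operatorname{Re}\sum_{j\ge1}u_j(n)\tau_n(t_j)\Big].$$

This sum has $O(L)$ terms and can be evaluated to within $L^{-5}$ in time $L^{1+o(1)}$. □

### D. Proof of Theorem 1

We apply Lemma 2 and Proposition 1 with $\beta=c/4$ and $C=2+1/c$. Only the size of $\mathcal W$ needs checking.

In case 1, $\ell\le L^{1+o(1)}$. Thus $h\le(L/N)^{1/c}L^{o(1)}\le N/4$, and Lemma 5 gives

$$|\mathcal W|\ge L^{2-o(1)}(N/L)^{2+1/c}.$$

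In case 2, (11) gives $\ell\ge N^2/L^{o(1)}$, since only $O(n_1^2)$ nodes of the wedge precede column $n_1$. Lemma 6 gives $|\mathcal W|\ge N^2/L^{o(1)}$.

In case 3, we have $\xi=1+c/(1+c)$. If $\ell\ge N^\xi$, use Lemma 6. Otherwise $h\le N^{1/(1+c)}L^{o(1)}\le N/4$, and we use Lemma 5. Either choice gives $|\mathcal W|\ge N^\xi/L^{o(1)}$. □

## VII. CONCLUSION

Under the randomized Weak SETH, and for volume $aL$ with $a>1$, the exponent 2 attained in [1] is optimal for computing the optimal value on radial trees with few leaves or with densely distributed leaves. The bound holds although both the input and the output are short, and polynomial preprocessing of the tree does not remove it. Independently of any hypothesis, the fractional part of the optimal kernel of an actual signal can cover the grid up to a polylogarithmic factor.

Several limits should be noted. For integer signals and an intermediate number of leaves, we prove only the exponent $2-1/(1+c)$. Theorem 2 reaches 2 for those trees by using a very wide dynamic range, for which the matching upper bound counts arithmetic operations and not bit operations. Our integer instances have relative gaps $L^{-O(1)}$ in the objective, so they do not exclude fast coarse approximation. Finally, the construction spends volume $L$ on column 0, which leaves the range $a\le1$ open.

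## APPENDIX I
## PROOF OF LEMMA 3

### A. A Sparse Trigonometric Polynomial

Associate with $x\in(\mathbb R/\mathbb Z)^\nu$ the assignment in which variable $i$ is true when $\sin2\pi x_i>0$.

*Claim 1:* If $C_\sigma$ is large enough, one can compute in time $O(J)$ a real-valued function

$$H(x)=\sum_{j=1}^Jh_j\,e(\langle a_j,x\rangle),\qquad a_j\in\mathbb Z^\nu,\quad|h_j|\le1,$$

with two properties. If $F$ is unsatisfiable, then $H\le-7/16$ everywhere. If $x$ gives a satisfying assignment and all $|\sin2\pi x_i|\ge2\sigma$, then $H(x)\ge3/8$.

*Proof:* We use the truncated product of series from Sherstov's construction of robust polynomials [14]. For $0<|z|\le1$, the binomial series gives

$$\frac{1+\operatorname{sgn}z}2=\sum_{j\ge0}g_j(z),$$

where

$$g_0(z)=\frac{1+z}2,\qquad g_j(z)=\frac z2\binom{2j}j4^{-j}(1-z^2)^j\quad(j\ge1).$$

For all $|z|\le1$ we have $|g_j(z)|\le(1-z^2)^j$.

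Consider a clause with $k\le r$ literals. Associate with each literal the number $z_i=\pm\sin2\pi x$ of its variable, with the sign chosen so that $z_i>0$ makes the literal false. Define

$$\phi(x)=\sum_{j_1+\dots+j_k\le\Delta}\ \prod_{i=1}^kg_{j_i}(z_i).$$

There are at most $2^{\Delta+r}$ products, so $|\phi|\le2^{\Delta+r}$. Each $g_j(\pm\sin2\pi x)$ has at most $4j+3\le3^{j+1}$ Fourier terms, with coefficients of modulus at most 1. Thus $\phi$ is a sum of at most $6^{\Delta+r}$ such terms.

Put $\rho=\sqrt{1-\sigma^2}$. If all $|z_i|\ge\sigma$, then $\phi$ differs from the indicator that the clause is false by at most

$$\sum_{j_1+\dots+j_k>\Delta}\rho^{2(j_1+\dots+j_k)}\le\rho^\Delta(1-\rho)^{-r}.$$

Choose $\Delta=O_\sigma(r)$ to make this at most $2^{-r}/16$.

To handle points where some sine is small, let

$$\chi(z)=\left(\frac{1-z^2}{1-2\sigma^2}\right)^D.$$

Since $\nu\le2^r$, some $D=O_\sigma(r)$ gives $\chi(z)\ge2^{\Delta+2r}+1$ for $|z|<\sigma$, and $\chi(z)\le1/(16\nu)$ for $2\sigma\le|z|\le1$. Set

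$$H(x)=\frac12-\sum_{\text{clauses}}\phi(x)-\sum_{i=1}^\nu\chi(\sin2\pi x_i).$$

If some $|\sin2\pi x_i|<\sigma$, then $H\le-1/2$. Otherwise, a false clause forces $H\le1/2-1+1/16=-7/16$. At a satisfying point with all $|\sin2\pi x_i|\ge2\sigma$, we have $H\ge1/2-1/16-1/16=3/8$.

Each $\chi(\sin2\pi x_i)$ has $2D+1$ Fourier terms with coefficients of modulus $2^{O_\sigma(r)}$. Split these into terms with coefficients of modulus at most 1. The total number of terms and the time to list them are $2^{O_\sigma(r)}$. Choose $C_\sigma$ accordingly, and pad with zero terms. □

### B. Assigning Points to Nodes

Put $q=16J$. Given an offset $m_n$ for column $n$, write $\mu=(m-m_n)\bmod L$. Call $(m,n)$ *live* if

$$q\mid\mu\qquad\text{and}\qquad 0\le\mu<\frac L{128Jq}.$$

A fraction $2^{-15}J^{-3}$ of each column is live. By averaging, the offsets can be chosen so that the set $\mathcal W'$ of live nodes of $\mathcal W$ has size at least $2^{-15}J^{-3}|\mathcal W|$. Trying all offsets takes $O(L^3)$ time.

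Choose independent uniform vectors $\theta,\varphi_n\in\mathbb Z_L^\nu$, and put

$$x(m,n)=(\mu\theta+\varphi_n)/L.$$

This is a form of multiply-add-shift hashing [15].

*Claim 2:* If $F$ is satisfiable, then $H(x(w))\ge3/8$ for some $w\in\mathcal W'$ with probability at least (10).

*Proof:* Fix a satisfying assignment. Let $\mathcal E_w$ be the event that $x(w)$ gives this assignment and all of its sines have modulus at least $2\sigma$. Each coordinate must fall in an arc of length $1/2-\arcsin(2\sigma)/\pi\ge1/2-\sigma$. The coordinates are independent and uniform on the multiples of $1/L$. Hence the events $\mathcal E_w$ have a common probability $\pi_0\ge(1/2-2\sigma)^\nu$.

For $w\ne w'$ we have $\Pr(\mathcal E_{w'}\mid\mathcal E_w)\le2^{-\nu}$. For nodes in different columns, this follows from independence. For nodes in one column, $\theta$ remains uniform after conditioning on $x(w)$. Since $L$ is a power of two, some $\theta^*$ satisfies $(\mu'-\mu)\theta^*\equiv L/2\pmod L$. With $x(w)$ held fixed, adding $\theta^*$ to $\theta_i$ reverses the sign of the $i$th sine at $w'$. Each prescribed sign therefore has probability at most $1/2$, independently across coordinates.

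Since $|\mathcal W'|\le L^2\le2^\nu$, Bonferroni's inequality gives

$$\Pr\Big(\bigcup_{w\in\mathcal W'}\mathcal E_w\Big)\ge|\mathcal W'|\pi_0-\tfrac12|\mathcal W'|^2\pi_02^{-\nu}\ge\tfrac12|\mathcal W'|\pi_0.\qquad\square$$

### C. Separating the Frequencies

With $k_j=\langle a_j,\theta\rangle$ and $h_{j,n}=h_je(\langle a_j,\varphi_n\rangle/L)$, we have

$$H(x(m,n))=\operatorname{Re}\sum_{j=1}^Jh_{j,n}\,e(\mu k_j/L).$$

The frequencies $k_j$ need not satisfy (6), so we move them.

Put $G=L/q=2N$ and $k_{J+1}=k_{J+2}=0$. For $1\le j\le J+2$, let $t_j$ be the odd integer in $L/2+3jG+[0,G)$ that is congruent to $k_j$ or $k_j+1$ modulo $G$. Consecutive $t_j$ differ by more than $2G=4N$. Also,

$$t_{J+2}+4N=L/2+(3J+8)G+1<L,$$

because $J\ge2$ and $L/2=8JG$. Thus (6) holds with $K=J+2$.

Define

$$\omega(\mu)=\sum_{j=J+1}^{J+2}\big[1-\cos(2\pi\mu t_j/L)\big].$$

For every integer $\mu$ and every $j\le J$,

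$$|e(\mu t_j/L)-e(\mu k_j/L)|\le q\sqrt{\omega(\mu)}. \tag{14}$$

To see this, suppose first that $q\mid\mu$. Then $\omega(\mu)=|e(\mu/L)-1|^2$, and the left side is either 0 or $|e(\mu/L)-1|$. Now suppose that $q\nmid\mu$. The numbers $\mu t_{J+1}/L$ and $\mu t_{J+2}/L$ differ by $3\mu/q$, so their distances to the nearest integers sum to at least $1/q$. Since $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$, we obtain $\omega\ge4/q^2$. The right side of (14) is then at least 2.

Now set

$$P(m,n)=\operatorname{Re}\sum_{j=1}^Jh_{j,n}\,e(\mu t_j/L)-4J^2q^2\omega(\mu).$$

As a function of $m$, this has the form (5). Writing $\zeta=Jq\sqrt{\omega(\mu)}$, we get from (14)

$$-\zeta-4\zeta^2\le P(m,n)-H(x(m,n))\le\zeta-4\zeta^2\le1/16.$$

At a live node, $\zeta\le2\pi/128$, and the left side is at least $-1/16$. Hence $P\le-3/8$ everywhere if $F$ is unsatisfiable, and $P\ge5/16$ at a node supplied by Claim 2.

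Let $X$ be obtained by rounding the coefficients of $LP$, as a polynomial in $m$, to Gaussian integers. Each value changes by at most $J+3\le L/16$, which gives both conclusions of the lemma. In each column, the moduli of the coefficients sum to at most $L(J+16J^2q^2)+J+3\le L^2$. There are $O(NJ)=O(L)$ coefficients, each computable in polylogarithmic time. □

## APPENDIX II
## PROOF OF PROPOSITION 1

Suppose that an algorithm distinguishes the two kinds of signal in time $O(L^{\xi-\varepsilon})$. We may assume that $\varepsilon<\xi-1$. Choose $d\ge3$ so that construction of the tree and all preprocessing take $O(L^d)$ time.

*Claim 3:* There are $\delta>0$ and $\eta\in(0,1/4)$ such that formulas with $\nu$ variables, width at most $r=\lfloor\delta\nu\rfloor$, and at most $2^r$ clauses can be decided in randomized time $O(2^{(1-\eta)\nu})$.

*Proof:* Take $L=2^{\lfloor\nu/(2d)\rfloor}$, so that preprocessing costs $O(2^{\nu/2})$. Choose $\sigma$ so that $(1-4\sigma)^\nu\ge L^{-\varepsilon/4}$ for large $\nu$. Then choose $\delta$ so small that $J=2^{C_\sigma r}$ satisfies

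$$J^{3+C}\le L^{\varepsilon/4},\qquad J\le L^{1/5},\qquad32J\le L^\beta$$

for large $\nu$. Use the detector of width $N=L/(32J)$.

A trial draws $X$ by Lemma 3, forms the detector's signal, and takes the majority of $O(\nu)$ runs of the algorithm. It costs $L^{\xi-\varepsilon+o(1)}$, and it errs with probability at most $2^{-2\nu}$ when the pattern is quiet or loud.

If $F$ is unsatisfiable, every pattern is quiet. If $F$ is satisfiable, (10) shows that a trial produces a loud pattern with probability at least $2^{-\nu}L^{\xi-\varepsilon/2-o(1)}$. Run $2^\nu L^{-\xi+\varepsilon/2+o(1)}$ trials, and accept if any reports a loud pattern. This has bounded error and total cost

$$2^\nu L^{-\varepsilon/2+o(1)}+O(2^{\nu/2}).$$

We may therefore take $\eta=\varepsilon/(5d)$. □

To treat arbitrary formulas, we use Schuler's width reduction [16]. Let $F$ have $\nu$ variables and $M\ge1$ clauses, with no variable repeated in a clause. Put $k=2\lceil\log_2(M+1)\rceil$. If $k>\delta\nu/2$, exhaustive search already takes time $|F|^{O(1)}$.

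Otherwise, while some clause has more than $k$ literals, branch on its first $k$ literals. In one branch, shorten the clause to these literals. In the other, set them all false and simplify. The formula is satisfiable exactly when the formula in some branch is.

Along any branch there are at most $M$ shortening steps. Thus at most $(M+1)^i\le2^{ik/2}$ terminal formulas are reached with exactly $i$ steps of the second kind. Each has $\nu-ik$ variables, width at most $k$, and at most $2^k$ clauses.

If $ik\le\nu/2$, then $k\le\delta(\nu-ik)$ and Claim 3 applies. Up to polynomial factors, including repetition to reduce the error, these formulas cost at most

$$2^{ik/2}\,2^{(1-\eta)(\nu-ik)}\le2^{(1-\eta)\nu}.$$

If $ik>\nu/2$, exhaustive search on them costs at most $2^{\nu-ik/2}\le2^{3\nu/4}$, again up to polynomial factors. Summing over $i\le\nu$ gives time $2^{(1-\eta)\nu}|F|^{O(1)}$, contrary to the Hypothesis. □
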